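# The range of a single penalty in arbitrary design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is observed at arbitrary design points and is estimated by least squares with a fixed penalty and one smoothing parameter. We ask on which Besov balls such an estimator can be rate optimal at the same time. For wavelet block penalties, and for Sobolev and higher order total variation penalties, we find the exact worst-case rate. A block penalty of order $\alpha$ has the minimax exponent on $B^s_{p,q}$ exactly when $s\le\alpha\le sp$, which corrects a theorem of Amato, Antoniadis and Pensky. We then construct from compressed wavelets a penalty with the wider range $s\le\alpha\le sp/(2-p)_+$. No fixed seminorm penalty does better, even if an oracle chooses the smoothing parameter. Consequently, finitely many Besov balls admit a common penalty with minimax exponents if and only if $\max_l s_l\le\min_l s_lp_l/(2-p_l)_+$.

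**Key words:** Penalization, irregular design, Besov spaces, wavelet blocks, Kolmogorov widths, shattering.

## 1 Introduction

Suppose that $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, where $f$ is a periodic function on $[0,1)$ and the errors are independent $N(0,1)$ variables. Nothing is assumed about the points $x_i$, and ties are allowed. The loss is the mean squared error at the design points. On a ball of the Besov space $B^s_{p,q}$ with $s>1/p$, the minimax risk for the least favourable design is of order
$$\omega_n(s)=n^{-2s/(2s+1)}.$$
Penalized least squares attains this rate for every design when the penalty is matched to the ball (van de Geer (2000)). In practice, however, the penalty is fixed first and only its multiplier is tuned.

Amato, Antoniadis and Pensky (2004) proposed as a penalty a sum of norms of wavelet blocks, with level weights $\Gamma_j=2^{\mu j}$. In their Theorem 3.2 one value of $\mu$ is meant to serve a whole family of Besov balls, with no condition on the design. This suggests a question. *Which Besov balls can be served by the same penalty when the design is arbitrary?* We answer it for their penalty and then for all seminorm penalties.

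Mismatched penalties have mostly been studied under regular sampling. Natterer (1984) showed that oversmoothing is harmless in Hilbert scales, and Miller and Hohage (2022) treated Besov penalties by interpolation theory. Wang and Jing (2021) obtained optimal rates for misspecified kernel ridge regression with regular designs. Simon and Shojaie (2021) bounded the risk of misspecified Sobolev and total variation penalties. For equispaced points, Bannick and Simon (2023) improved the total variation bound. Haris, Simon and Shojaie (2018) allow irregular points, but their constants depend on the design. In sparse linear regression, Zhang, Wainwright and Jordan (2017) constructed designs on which separable penalties fail for every value of the multiplier. We know of no earlier determination of the worst-case rate over designs for a mismatched smoothness penalty, or of the trade-off between Besov balls over all penalties.

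Section 2 fixes the notation. Section 3 gives the exact rate for the usual penalties, a better penalty, and the matching bound for all penalties. Examples follow in Section 4 and comments in Section 5. All proofs are in the Appendix.

## 2 Wavelet expansions and penalties

### 2.1 Wavelet expansions and Besov balls

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be periodized, compactly supported, orthonormal wavelets of class $C^r$, with $r$ an integer. Put $\varphi_{jk}=2^{-j/2}\psi_{jk}$ and $\Psi_ja=\sum_ka_k\varphi_{jk}$ for $a\in\mathbb R^{2^j}$. Write $\langle g,h\rangle_n=n^{-1}\sum_ig(x_i)h(x_i)$, with norm $\|\cdot\|_n$, for functions and for vectors in $\mathbb R^n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, the design or $f$.

At each level the $\varphi_{jk}$ are uniformly bounded and have bounded overlap. Hence, for every design,
$$\|\Psi_ja\|_\infty\le C\|a\|_\infty,\qquad \|\Psi_ja\|_n^2\le C\sum_ka_k^2\|\varphi_{jk}\|_n^2,\qquad \sum_k\|\varphi_{jk}\|_n^2\le C.\tag{1}$$

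For $f=b+\sum_j\Psi_ja_j$, where $b$ is a constant, set
$$|f|_{s,p,q}=\big\|\big(2^{j(s-1/p)}\|a_j\|_p\big)_{j\ge0}\big\|_q .$$
A *Besov ball* is a set $\mathcal B^s_{p,q}=\{f:|f|_{s,p,q}\le1\}$ with $1\le p,q\le\infty$ and $1/p<s<r$. Throughout,
$$\beta=s-1/p>0 .$$

### 2.2 Penalties and their risks

A *penalty* is a seminorm $R$ on the continuous periodic functions, which may take the value $+\infty$. For a design $x$ and $v\in\mathbb R^n$, let $R_x(v)=\inf\{R(g):g(x_i)=v_i\text{ for all }i\}$. This is a seminorm on a subspace of $\mathbb R^n$ and is infinite elsewhere, so it is lower semicontinuous. For $\tau>0$ the vector of fitted values
$$\hat f_\tau=\operatorname*{argmin}_{v\in\mathbb R^n}\big\{\|y-v\|_n^2+2\tau R_x(v)\big\}$$
therefore exists and is unique. It is a nonexpansive function of $y$, and it satisfies
$$\langle y-\hat f_\tau,v\rangle_n\le\tau R_x(v)\ \text{ for all }v,\qquad \langle y-\hat f_\tau,\hat f_\tau\rangle_n=\tau R_x(\hat f_\tau).\tag{2}$$

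We use two risks,
$$\overline\rho_n(R,\mathcal B)=\inf_\tau\sup_x\sup_{f\in\mathcal B}E\|\hat f_\tau-f\|_n^2,\qquad 
\underline\rho_n(R,\mathcal B)=\sup_x\sup_{f\in\mathcal B}E\inf_\tau\|\hat f_\tau-f\|_n^2 .$$
Clearly $\underline\rho_n\le\overline\rho_n$. Our upper bounds concern $\overline\rho_n$, in which one deterministic $\tau$ serves all designs. Our lower bounds concern $\underline\rho_n$, in which $\tau$ may depend on the design, the data and $f$ itself. The lower bounds thus cover cross-validation. They also cover the squared penalty $R^2$, whose fits lie on the same path $\{\hat f_\tau\}$.

### 2.3 Penalties of Besov type

Let $1\le u\le2$ and $1/u<\alpha<r$. A penalty, which here may depend on $n$, has *type* $(\alpha,u)$ if
$$R(g)\ge\Lambda^{-1}|g|_{\alpha,u,\infty}\ \text{ for all }g,\qquad R(g)\le|g|_{\alpha,u,1}\ \text{ for finite wavelet sums with levels }j\le J.\tag{3}$$
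Here $1\le\Lambda\le n^{o(1)}$ and $\lfloor\log_2n\rfloor\le J\le\infty$.

The penalty of Amato, Antoniadis and Pensky (2004) is
$$R(g)=\sum_{j\le J}2^{\mu j/2}\sum_m\Big(\sum_{k\in T_{jm}}\langle g,\psi_{jk}\rangle^2\Big)^{1/2},\tag{4}$$
where the blocks $T_{jm}$ partition level $j$, and $R(g)=\infty$ if $g$ has a nonzero level above $J$. For blocks of length at most $L=n^{o(1)}$ it has type $((\mu+1)/2,1)$ with $\Lambda=\sqrt L$. If each level is one block, it has type $(\mu/2,2)$ with $\Lambda=1$.

Up to a constant factor, the Sobolev seminorm of order $\alpha$ has type $(\alpha,2)$. For an integer $\alpha\ge2$, the total variation of $g^{(\alpha-1)}$ has type $(\alpha,1)$.

## 3 Penalized estimation for arbitrary designs

### 3.1 The exact rate for penalties of Besov type

**Theorem 3.1** *Let $R$ have type $(\alpha,u)$, let $\mathcal B=\mathcal B^s_{p,q}$, and put*
$$\gamma=\min\Big\{s,\ \alpha,\ \frac{\alpha(s-1/p)}{\alpha-1/u}\Big\}.\tag{5}$$

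*(i) For all large $n$ there are a design and an $f\in\mathcal B$ such that, with probability at least $0.8$,*
$$\inf_\tau\|\hat f_\tau-f\|_n^2\ge c\,\Lambda^{-2/(2\alpha-1)}\omega_n(\gamma).$$

*(ii) If only one of the three terms in (5) attains the minimum, then*
$$\overline\rho_n(R,\mathcal B)\le C\Lambda^{1/\alpha}\omega_n(\gamma)+C2^{-2J\beta}.$$
*Otherwise this holds with an additional power of $\log n$ in the first term.*

The truncation term is negligible if $J=\infty$, or under the assumption $\beta\ge1/2$ made by Amato, Antoniadis and Pensky (2004). The penalty then has the minimax exponent exactly when
$$s\le\alpha\le sp/u .$$
For (4) with short blocks this reads $2s-1\le\mu\le2sp-1$.

The design in (i) has two parts. On the first part $f$ vanishes, and the noise forces $\tau$ to be large. On the second part $f$ has a feature that a large $\tau$ removes.

**Remark 3.1** Theorem 3.2 of Amato, Antoniadis and Pensky (2004) states the rate $\omega_n(s)$ for every design when $1<\mu<2(s-1/p)$. If $p\le2$, every such $\mu$ gives $\gamma=\alpha<s$. That statement therefore fails, however the smoothing parameter is chosen, and the function in (i) is then one fixed $C^\infty$ bump. The argument given there uses the entropy of the ball containing $f$ where the entropy of the unit ball of the penalty is needed.

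### 3.2 A compressed wavelet penalty

The restriction $\alpha\le sp$ comes from narrow spikes, which an irregular design can weight heavily. Such spikes can be approximated uniformly from spaces of much lower dimension than their resolution level.

By the theorem of Kashin (1977) and Garnaev and Gluskin (1984), for $0\le i\le j$ there is a subspace $E_{ij}\subset\mathbb R^{2^j}$ of dimension at most $2^i$ with the following property. Every $v\in\mathbb R^{2^j}$ has an approximant $v^{(i)}\in E_{ij}$ such that
$$\|v-v^{(i)}\|_\infty\le C\sqrt{(1+j-i)2^{-i}}\ \|v\|_2 .\tag{6}$$
Fix these approximants, with $v^{(j)}=v$. Let $\alpha>1$. For each $v\in\{-1,0,1\}^{2^j}$ having $K$ nonzero entries, $1\le K\le2^i$, define an atom and its weight by
$$g_{ijv}=\Psi_jv^{(i)},\qquad w_{ijv}=2^{i(\alpha-1)}K\ell^{\,2\alpha+1},\qquad \ell=\log_2(2^{j+1}/K).$$
Note that $\ell\ge1+j-i$. The new penalty is
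$$R_\alpha(g)=\inf\Big\{\sum w_{ijv}|c_{ijv}|:\ g=b+\sum c_{ijv}\,g_{ijv}\Big\},$$
where the sums are finite and $b$ is a constant. Like (4), it is built from a weighted sum of component norms. It depends neither on $n$ nor on the design.

**Theorem 3.2** *Let $\alpha>1$ and $\mathcal B=\mathcal B^s_{p,q}$.*

*(i) If $s<\alpha<sp/(2-p)_+$, then $\overline\rho_n(R_\alpha,\mathcal B)\le C\omega_n(s)$. The upper limit is read as $\infty$ for $p\ge2$.*

*(ii) In all cases, $\overline\rho_n(R_\alpha,\mathcal B)\le n^{o(1)}\omega_n(\gamma^*)$, where*
$$\gamma^*=\min\Big\{s,\ \alpha,\ \frac{\alpha(s-1/p+1/2)}{\alpha-1/2}\Big\}.\tag{7}$$

### 3.3 A bound for all penalties

The last term in (7) cannot be improved. The next theorem assumes no separability, locality or invariance of the penalty.

**Theorem 3.3** *Let $R$ be any penalty that depends neither on $n$ nor on the design. Suppose that $\underline\rho_n(R,\mathcal B')=O(\omega_n(\alpha))$ for some Besov ball $\mathcal B'$ and some $\alpha>1/2$. If also $\underline\rho_n(R,\mathcal B^s_{p,q})=O(\omega_n(\gamma))$, then*
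$$\gamma\le\frac{\alpha(s-1/p+1/2)}{\alpha-1/2}.$$

Theorems 3.2 and 3.3 determine which exponents one penalty can attain on several balls.

**Corollary 3.1** *Let $\mathcal B_l=\mathcal B^{s_l}_{p_l,q_l}$ be finitely many Besov balls. Let $0<\gamma_l\le s_l$ and $\alpha=\max(1,\max_l\gamma_l)$. There is a fixed penalty with $\overline\rho_n(R,\mathcal B_l)\le n^{o(1)}\omega_n(\gamma_l)$ for all $l$ if and only if*
$$\gamma_l\le\frac{\alpha(s_l-1/p_l+1/2)}{\alpha-1/2}\quad\text{for all }l.\tag{8}$$
*The same holds with $\underline\rho_n$ in place of $\overline\rho_n$. In particular, the minimax exponents are simultaneously attainable if and only if*
$$\max_ls_l\le\min_l\frac{s_lp_l}{(2-p_l)_+}.\tag{9}$$
*If (9) is strict, one penalty attains all the rates $\omega_n(s_l)$ up to constants.*

### 3.4 Two lemmas on the smoothing parameter

Let $U=\{g:R(g)\le1\}$ and
$$W(t)=\sup\{\langle\epsilon,g\rangle_n:\ g\in U,\ \|g\|_n\le t\}.$$
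Homogeneity and the Gaussian Poincaré inequality give, for $R_x(v)<\infty$,
$$\langle\epsilon,v\rangle_n\le W(t)\big(R_x(v)+\|v\|_n/t\big),\qquad \operatorname{Var}W(t)\le t^2/n .\tag{10}$$

The first lemma is a version of a standard oracle inequality; compare van de Geer (2000) and Simon and Shojaie (2021).

**Lemma 3.1** *If $\tau\ge2EW(t)$, then for every $g$*
$$E\|\hat f_\tau-f\|_n^2\le C\big\{\|g-f\|_n^2+\tau R(g)+\tau^2/t^2+1/n\big\}.$$

Call a finite set $S$ *$t$-shattered* if for every $\xi\in\{-1,1\}^S$ some $g\in U$ equals $t\xi$ on $S$. The second lemma shows that an accurate fit needs a large $\tau$, and therefore has a small penalty.

**Lemma 3.2** *There are absolute constants $c_0,C_0,m_0>0$ with the following property. Let $S$ be a $t$-shattered set of $m\ge m_0$ points, each occurring at least $n/(4m)$ times in the design. Let $m'$ be the number of distinct design points. Call $\tau$ accurate if $\|\hat f_\tau-f\|_n\le c_0\sqrt{m/n}$.*

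*(i) With probability at least $0.9$, every accurate $\tau$ satisfies $\tau\ge c_0t\sqrt{m/n}$.*

*(ii) With probability at least $0.8$, every accurate $\tau$ satisfies*
$$R_x(\hat f_\tau)\le C_0\,\frac{\|f\|_n^2+m'/n}{t\sqrt{m/n}} .$$

## 4 Examples

Take $s=p=q=2$ and the block penalty (4) with $\mu=2$ and bounded block length. This choice lies in the range allowed by Amato, Antoniadis and Pensky (2004). Its worst-case risk is of exact order $n^{-3/4}$, whereas any $3<\mu<7$ gives the minimax order $n^{-4/5}$.

The periodic cubic smoothing spline corresponds to $\alpha=u=2$. On the Sobolev ball $\mathcal B^1_{2,2}$, Theorem 3.1 gives designs on which its risk is at least $cn^{-4/7}$ for every choice of the smoothing parameter. The minimax order is $n^{-2/3}$.

Table 1 compares the penalties of order $\alpha=3$.

| $(s,p)$ | Type $(3,2)$ | Type $(3,1)$ | $R_3$ | Minimax |
|---|---|---|---|---|
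| $(1,\infty)$ | 2/3 | 2/3 | 2/3 | 2/3 |
| $(1,2)$ | 6/11 | 3/5 | 2/3 | 2/3 |
| $(2,1)$ | 12/17 | 3/4 | 18/23 | 4/5 |
| $(3,2)$ | 6/7 | 6/7 | 6/7 | 6/7 |

Table 1: The exponent $e$ in the worst-case risk $n^{-e+o(1)}$.

No penalty of Besov type, of any order, is optimal in both the second and the fourth row. Every $R_\alpha$ with $\alpha>3$ is optimal in both, up to constants. No fixed penalty with exponent $6/7$ in the fourth row can exceed $18/23$ in the third.

For $p=1$ and integers $2\le s<\alpha$, (7) gives the exponent $2\alpha(2s-1)/(4\alpha s-1)$. Bannick and Simon (2023) obtained this exponent for total variation penalties with equispaced points. In the periodic setting, Theorem 3.1 shows that those penalties lose it on some designs, while $R_\alpha$ keeps it on all designs.

## 5 Comments and discussion

For an arbitrary design, one multiplier gives a penalty only a limited range. A penalty that is optimal on a ball with $p=1$ cannot be optimal on any ball of higher smoothness. Among balls with $p\ge2$ there is no such obstruction, although the usual penalties have one.

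The penalty $R_\alpha$ settles what is statistically possible. Its dictionary is very large, and we do not claim an efficient algorithm. We have not determined the logarithmic factors in the boundary cases of Theorem 3.1, or the factors $n^{o(1)}$ in Theorem 3.2(ii) and Corollary 3.1. Theorem 3.3 does not restrict penalties whose shape depends on $n$ or on the design, or methods with several tuning parameters.

## Appendix

### Besov spaces

Fix a $C^\infty$ function $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $z_1,\dots,z_K$ be points of the circle at mutual distance at least $h$, where $h\le1/2$. Then
$$\Big|\sum_l\chi\big((\cdot-z_l)/h\big)\Big|_{s,p,1}\le CK^{1/p}h^{-\beta}.\tag{11}$$
Indeed, the coefficients satisfy $\|a_j\|_p\le CK^{1/p}(2^jh)^{1/p}$ if $2^jh\le1$. Otherwise the vanishing moments give $\|a_j\|_p\le CK^{1/p}(2^jh)^{1/p-r}$. Multiply by $2^{j\beta}$ and sum.

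Let $\Delta_h^r$ be the $r$th forward difference. For $1/u<\alpha<r$,
$$\Big(\sum_l|\Delta_h^rg(z_l)|^u\Big)^{1/u}\le Ch^{\alpha-1/u}|g|_{\alpha,u,\infty}.\tag{12}$$
If $2^jh\le1$, then $|\Delta_h^r\varphi_{jk}|\le C(2^jh)^r$ and each wavelet affects at most $C/(2^jh)$ terms. Level $j$ then contributes at most $C(2^jh)^{r-1/u}\|a_j\|_u$. A level with $2^jh>1$ contributes at most $C\|a_j\|_u$. Summing gives (12).

### Entropy and widths

Let $H(\varrho,T)$ be the logarithm of the $\varrho$-covering number of $T$ in $\|\cdot\|_n$. Besides (6), we use four known results.

**(E1)** For $\alpha>1/u$, the mean zero functions with $|g|_{\alpha,u,\infty}\le1$ have $\varrho$-entropy at most $C\varrho^{-1/\alpha}$ in the uniform norm (Birman and Solomjak (1967), Birgé and Massart (2000)).

**(E2)** If $0\in T$ and $\|g\|_n\le t$ on $T$, then $E\sup_{g\in T}\langle\epsilon,g\rangle_n\le Cn^{-1/2}\int_0^t\sqrt{H(\varrho,T)}\,d\varrho$ (Dudley (1967)).

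**(E3)** Let $T\subset\mathbb R^n$ be bounded, symmetric and convex, and let $1\le k<n$. Some subspace $F$ of codimension at most $k$ satisfies
$$\sup_{v\in T\cap F}\|v\|_n\le C\sqrt{n/k}\;E\sup_{v\in T}\langle\epsilon,v\rangle_n$$
(Pajor and Tomczak-Jaegermann (1986)).

**(E4)** Let $d(t)$ be the supremum of the sizes of $t$-shattered sets. If $T\subset U$ is bounded by $B$ at the design points, then $H(\varrho,T)\le C\,d(c\varrho)\log(2B/\varrho)$ for $0<\varrho<B$.

Statement (E4) is Theorem 1 of Mendelson and Vershynin (2003), who define shattering by inequalities around a level function. If $g_\xi\in U$ realize such a shattering with gap $\varrho$, then $(g_\xi-g_{-\xi})/2\in U$ has signs $\xi$ and modulus at least $\varrho/2$ on $S$. Comparing support functions shows that the convex hull of these vectors contains $[-\varrho/2,\varrho/2]^S$. So $S$ is $(\varrho/2)$-shattered in our sense.

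### Proofs

PROOF OF THEOREM 3.1. Put $N=n^{1/(2\gamma+1)}$ and $\delta=N^{-\gamma}=\sqrt{N/n}$, so that $\delta^2=\omega_n(\gamma)$.

(i) Choose a number $K$, a width $h$ and a height $A$ by the first applicable line:

- if $\gamma=s$, take $K=\lfloor N/(4r+4)\rfloor$, $h=1/N$ and $A=\delta$;
- if $\gamma=\alpha$, take $K=1$, $h=1/(4r+4)$ and $A=1$;
- otherwise take $K=1$, $h=N^{-\alpha/(\alpha-1/u)}$ and $A=\delta=h^\beta$.

In each case $A\ge\delta$, $N/(KA^2)\to\infty$, and
$$AK^{1/p}h^{-\beta}\le C,\qquad AK^{1/u}h^{1/u-\alpha}\ge c\,\delta N^\alpha .\tag{13}$$
Let $z_l=l(r+1)h$ and $f=c_1A\sum_{l=1}^K\chi((\cdot-z_l)/h)$. For large $n$ this function is supported in $(0,1/2)$. By (11) and (13) it belongs to $\mathcal B$ if the constant $c_1\le1$ is small.

Let $m=\lceil\eta N\rceil$, where $\eta=c_2\Lambda^{-2/(2\alpha-1)}$ and $c_2$ is a small constant. Then $m\to\infty$. At a level $j\le J$ with $2^j\asymp m$, choose $m$ wavelets with disjoint supports in $(1/2,1)$. Let $S$ contain one point of maximal modulus of each. By (3), $S$ is $t$-shattered with $t=cm^{-\alpha}$.

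Place $n_1=\lfloor N/(2(r+1)KA^2)\rfloor$ observations at each of the points $z_l+kh$, $1\le l\le K$, $0\le k\le r$. Since $A^2\ge N/n$, this uses at most $n/2$ observations. Spread the others as evenly as possible over $S$. Then $\|f\|_n\le\delta$ and $m'\le2N$. By Lemma 3.2(ii), with probability at least $0.8$ every accurate $\tau$ satisfies
$$R_x(\hat f_\tau)\le C\eta^{\alpha-1/2}\delta N^\alpha .\tag{14}$$

For an accurate $\tau$, the squared errors at the distinct points $z_l+kh$ sum to at most $c_0^2m/n_1\le C\eta KA^2$. Also $|\Delta_h^rf(z_l)|=c_1A$. For small $c_2$ it follows that $|\Delta_h^r\hat f_\tau(z_l)|\ge c_1A/2$ for at least half of the indices $l$. Applying (12), (3) and (13) to any function that interpolates $\hat f_\tau$ gives
$$R_x(\hat f_\tau)\ge c\Lambda^{-1}\delta N^\alpha .$$
For small $c_2$ this contradicts (14). Thus, with probability at least $0.8$, no $\tau$ is accurate, and the loss exceeds $c_0^2\eta\delta^2$ for all $\tau$.

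(ii) Take $t=N^{-\alpha}$. By (3) and (E1), the set defining $W(t)$ has entropy at most $C(\Lambda/\varrho)^{1/\alpha}+\log(Ct/\varrho)$ for $\varrho\le t$; the second term accounts for the constants. By (E2), Lemma 3.1 applies to all designs with $\tau=C\Lambda^{1/(2\alpha)}t\delta$. It remains to find, for each $f=b+\sum_j\Psi_ja_j\in\mathcal B$, a function $g$ with
$$\|f-g\|_\infty\le C(\delta+2^{-J\beta}),\qquad R(g)\le C\delta N^\alpha .$$
By the definition of $\gamma$,
$$\delta N^\alpha=\max\big\{1,\ \delta^{1-\alpha/s},\ \delta^{1-(\alpha-1/u)/\beta}\big\}.\tag{15}$$

Let $j_0=\lceil\log_2\delta^{-1/s}\rceil$ and $j_1=\lceil\log_2\delta^{-1/\beta}\rceil$. Delete all levels above $\min(j_1,J)$. By (1), this changes $f$ uniformly by at most $C(\delta+2^{-J\beta})$.

If $p\le u$, keep the other levels. Level $j$ contributes at most $2^{j(\alpha-1/u-\beta)}$ to $|g|_{\alpha,u,1}$.

If $p>u$, keep the levels $j\le j_0$. By Hölder's inequality each contributes at most $2^{j(\alpha-s)}$. The range $j_0<j\le j_1$ is empty for $p=\infty$. For finite $p$, delete in this range the coefficients of modulus at most
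$$t_j=\delta(1+|j-j_*|)^{-2},$$
where $j_*=j_0$ if $\alpha<sp/u$ and $j_*=j_1$ otherwise. The additional uniform error is at most $C\delta$. The surviving coefficients of level $j$ contribute at most
$$2^{j(\alpha-1/u)}t_j^{1-p/u}\|a_j\|_p^{p/u}\le2^{j(\alpha-sp/u)}t_j^{1-p/u}.$$

Whenever the exponent of $2^j$ is nonzero, each of these sums is dominated by an end term, which is of the order of an entry of (15). If the exponent vanishes, two terms of (5) coincide and the sum gains a power of $\log n$. This power is absorbed unless those two terms are the minimum. ∎

PROOF OF THEOREM 3.2. (i) The assumptions force $p>1$. If $p=\infty$, embed $\mathcal B$ in a ball with a large finite $p$. We may thus assume that $1<p<\infty$ and $\|a_j\|_p\le2^{-j\beta}$. Choose $N=2^\nu\asymp n^{1/(2s+1)}$ and put $\delta=N^{-s}$. We show that, for every design,
$$EW(N^{-\alpha})\le CN^{-\alpha}\sqrt{N/n},\tag{16}$$
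and that every $f\in\mathcal B$ has an approximant $g$ with
$$\|f-g\|_\infty\le C\delta,\qquad R_\alpha(g)\le C\delta N^\alpha .\tag{17}$$
Lemma 3.1 with $t=N^{-\alpha}$ and $\tau=CN^{-\alpha}\sqrt{N/n}$ then gives (i).

*Proof of (16).* We first project out a space of small dimension, as Dalalyan, Hebiri and Lederer (2017) do for the lasso. Let $V$ be spanned by

- the constants;
- the spaces $\Psi_jE_{ij}$ with $2^i(1+j-i)^2\le N$;
- the functions $\varphi_{jk}$ with $\|\varphi_{jk}\|_n^2>(1+|j-\nu|)^2/N$.

By the last inequality in (1),
$$\dim V\le1+\sum_{i\le\nu}2^i\sqrt{N2^{-i}}+C\sum_jN(1+|j-\nu|)^{-2}\le CN .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the restriction of $V$ to the design.

An atom outside $V$ satisfies $2^i\ell^2>N$. Put $\kappa=1+|i-\nu|$, so that $1+|j-\nu|\le\ell\kappa$. Write $g_{ijv}=\Psi_jv+\Psi_j(v^{(i)}-v)$, and remove from $\Psi_jv$ the wavelets listed in the definition of $V$. Then (1) and (6) give
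$$\|(I-\Pi)g_{ijv}\|_n\le C\ell\kappa\sqrt{K/N}+C\sqrt{K\ell2^{-i}}\le C\ell^{3/2}\kappa\sqrt{K/N}.$$

For given $i,j,K$ there are at most $(2e2^j/K)^K\le e^{2K\ell}$ atoms, and $K\ell\kappa\ge K+(j-i)+|i-\nu|$. A union bound therefore gives $E\sup|Z_{ijv}|/\sqrt{K\ell\kappa}\le C$ for any standard normal variables $Z_{ijv}$ indexed by the atoms. Taking suprema over the atoms outside $V$, we obtain
$$E\sup\frac{|\langle\epsilon,(I-\Pi)g_{ijv}\rangle_n|}{w_{ijv}}\le\frac C{\sqrt{nN}}\sup\ \kappa^{3/2}\,2^{-i(\alpha-1)}\ell^{1-2\alpha}\le\frac{CN^{1-\alpha}}{\sqrt{nN}} .$$
For $i\ge\nu$ the last step uses $\alpha>1$. For $i<\nu$ it uses $\ell^{1-2\alpha}\le(2^i/N)^{\alpha-1/2}$. Finally,
$$\langle\epsilon,g\rangle_n\le\|\Pi\epsilon\|_n\|g\|_n+\langle\epsilon,(I-\Pi)g\rangle_n,\qquad E\|\Pi\epsilon\|_n\le C\sqrt{N/n},$$
and (16) follows.

*Proof of (17).* We have $sp>1$, $p>1$ and $\alpha(2-p)<sp$. Any $\theta$ slightly above $\max(1,\alpha/(sp))$ therefore satisfies
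$$1<\theta<\alpha,\qquad \alpha-sp\theta<0,\qquad (2-p)\theta-1<0 .\tag{18}$$
Fix such a $\theta$, and let $\eta\in(0,\beta)$ be small.

Consider a level $j$, with $M=2^j$. Given a unit $\vartheta>0$, expand the entries of $a_j/\vartheta$ in binary:
$$a_j=\sum_{A\in2^{\mathbb Z}}A\vartheta\,v_A,\qquad v_A\in\{-1,0,1\}^M .$$
The layer $v_A$ is supported where $|a_{jk}|\ge A\vartheta$. Its number $K$ of nonzero entries is thus at most $M/X$, where $X=\max\{1,(A\vartheta M^s)^p\}$. Zero layers are ignored. Since $\ell^{2\alpha+1}\le C(M/K)^\eta$,
$$K\ell^{2\alpha+1}\le CMX^{\eta-1}.\tag{19}$$

For $j\le\nu$, take $\vartheta=M^{-s}$ and represent every layer exactly by an atom with $i=j$. Only finitely many distinct atoms occur. By (19), the level costs at most
$$CM^{\alpha-s}\sum_AA\max(1,A)^{-p(1-\eta)}\le CM^{\alpha-s},$$
provided that $p(1-\eta)>1$. As $\alpha>s$, these levels together cost at most $C\delta N^\alpha$.

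For $j>\nu$, put $Q=M/N$ and $\vartheta=\delta Q^{-\eta}$. Discard the layers with $A<1$, which changes each coefficient by at most $\vartheta$. Since $\eta<\beta$, only finitely many layers remain over all these levels. For $A\ge1$ we have $X=(AQ^{s-\eta})^p$. Replace $\Psi_jv_A$ by the atom $g_{ijv_A}$, where $i$ is the least integer with
$$2^i\ge\min\{M,\ K\ell A^{2+2\eta}\}.$$
By (1) and (6), the layer changes uniformly by at most $C\vartheta A^{-\eta}$, and it is unchanged if $i=j$. Summing over $A\ge1$ and $j>\nu$ gives a total error of at most $C\delta$.

By (19), $2^i\le CM\min\{1,X^{\eta-1}A^{2+2\eta}\}$. Since $1<\theta<\alpha$,
$$2^{i(\alpha-1)}\le CM^{\alpha-1}\big(X^{\eta-1}A^{2+2\eta}\big)^{\theta-1}.$$
The cost $A\vartheta w_{ijv_A}$ of the layer is therefore at most
$$C\delta N^\alpha\;Q^{\alpha-(1-\eta)(s-\eta)p\theta}\;A^{1+(2+2\eta)(\theta-1)-(1-\eta)p\theta}.$$
At $\eta=0$ the two exponents are the negative numbers in (18), so they remain negative for small $\eta$. Summing over dyadic $Q>1$ and $A\ge1$ proves (17).

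(ii) Let $0<s'<\gamma^*$. By (7), $s'-\beta<(1+s'/\alpha)/2$, so we can choose $p'$ with
$$\max(s'-\beta,0)<1/p'<\min\{s',\ (1+s'/\alpha)/2\}.$$
Since $s'\le s$ and $s'-1/p'\le\beta$, we have $\mathcal B\subset\mathcal B^{s'}_{p',\infty}$. Moreover $s'<\alpha$ and $\alpha(2-p')<s'p'$. Part (i) gives $\overline\rho_n(R_\alpha,\mathcal B)\le C\omega_n(s')$, and $s'$ is arbitrarily close to $\gamma^*$. ∎

PROOF OF THEOREM 3.3. The fast rate limits the size of shattered sets. Accurate estimation of narrow spikes produces many vectors with small penalty. We show that these two facts conflict when $\gamma$ is too large.

*Step 1: $d(t)\to\infty$ and $d(t)=O(t^{-1/\alpha})$ as $t\to0$.*

Suppose that $d(t)\le d$ for all $t>0$. Then the space $\{R<\infty\}$ has dimension at most $d$, since otherwise it would interpolate arbitrary values on some $d+1$ points, which would be shattered at a positive scale. On any given $d+1$ points, some smooth $f\in\mathcal B'$ then lies at a positive distance from the restriction of this space. Spreading the design evenly over these points contradicts $\underline\rho_n(R,\mathcal B')\to0$. Hence $d(t)\to\infty$.

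Choose $n_0$ with $\underline\rho_{n_0}(R,\mathcal B')<1$. For a design of $n_0$ distinct points, $R_x$ is not identically zero, since otherwise $\hat f_\tau=y$ and the risk is $1$. Take disjoint open arcs $I_1,I_2$ and sets $S_l\subset I_l$ of $n_0$ points. By lower semicontinuity there are smooth $f_l\in\mathcal B'$ supported in $I_l$, and $c_1>0$, such that
$$\max_{S_l}|g-f_l|\le c_1\quad\Longrightarrow\quad R(g)\ge c_1,\qquad l=1,2.\tag{20}$$

Suppose that $2m$ points are $t$-shattered, with $m$ large. Some $m$ of them form a set $S$ that misses one of the arcs, say $I_1$. Let $n=\lceil(\eta m)^{2\alpha+1}\rceil$, with $\eta$ a small constant. Put $m$ observations at each point of $S_1$, spread the others evenly over $S$, and take $f=f_1$.

By Markov's inequality, with probability at least $0.9$ some $\tau$ has
$$\|\hat f_\tau-f\|_n^2\le C\omega_n(\alpha)\le C\eta m/n\le\min(c_0,c_1)^2\,m/n .$$
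This $\tau$ is accurate, and (20) gives $R_x(\hat f_\tau)\ge c_1$. Since $\|f\|_n^2+m'/n\le Cm/n$, Lemma 3.2(ii) yields $t\le C\sqrt{m/n}\le Cm^{-\alpha}$. This completes Step 1.

*Step 2: choice of a scale and a design.*

Fix $\alpha'\in(1/2,\alpha)$ and put $\zeta=1-1/(2\alpha')$. The sequence $d(2^{-l})2^{-l/\alpha'}$ is eventually positive and tends to zero. Infinitely many of its terms are therefore at least as large as all later terms. So there are arbitrarily small $t$ for which $m=d(t)$ satisfies
$$d(t')\le m\,(2t/t')^{1/\alpha'}\qquad\text{for all }0<t'\le t .\tag{21}$$
We let $t\to0$ through these values, so that $m\to\infty$. Let $S$ be a $t$-shattered set of size $m$.

Put $\kappa=\gamma/(\beta+1/2)$. We may assume that $\kappa>1$, since otherwise the conclusion holds. With small constants $\eta$ and $c_2$, chosen in this order, set
$$n=\lceil(\eta m)^{2\gamma+1}\rceil,\qquad\delta=\sqrt{m/n}\asymp m^{-\gamma},\qquad M=\lfloor c_2m^\kappa\rfloor .$$
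By (11), the spikes $h_k=\delta\sqrt M\,\chi(M\cdot-k)$, $0\le k<M$, belong to $\mathcal B^s_{p,q}$.

Since $1<\kappa<2\gamma$, we have $m\le M\le n/8$ for large $m$. Take a design supported on $S\cup\{k/M:0\le k<M\}$, with at least $n/(4m)$ observations at each point of $S$ and at least $n/(4M)$ at each $k/M$. Then
$$\max_i|g(x_i)|\le2\sqrt M\,\|g\|_n .\tag{22}$$
For $0<\theta\le1$, (E2), (E4), (21) and (22) give
$$EW(\theta t)\le\frac C{\sqrt n}\int_0^{\theta t}\Big\{m\,(t/\varrho)^{1/\alpha'}\log\frac{4\sqrt M\theta t}\varrho\Big\}^{1/2}d\varrho .$$
The integral converges because $\alpha'>1/2$. Together with the variance bound in (10), this yields
$$\big(EW(\theta t)^2\big)^{1/2}\le Ct\delta\,\theta^{\zeta}\sqrt{\log M}.\tag{23}$$

*Step 3: the fitted spikes have small penalty.*

The spikes have disjoint supports, so $\sum_k\|h_k\|_n^2\le M\delta^2$. The set $I$ of indices with $\|h_k\|_n^2\le2\delta^2$ thus has at least $M/2$ elements. Let $k\in I$ and $f=h_k$. Put $\theta_1=c_3(\log M)^{-1/(2\zeta)}$. If $\eta$ and $c_3$ are small, each of the following has probability at least $0.9$:

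- some $\tau$ satisfies $\|\hat f_\tau-h_k\|_n\le\min(c_0,1/4)\,\delta$, by the hypothesis and Markov's inequality;
- every accurate $\tau$ is at least $c_0t\delta$, by Lemma 3.2(i);
- $W(\theta_1t)\le c_0t\delta/2$, by (23).

Fix an outcome in the intersection and a $\tau$ as in the first event. Call the fitted vector $g_k$. By the triangle inequality and (22),
$$\|g_k\|_n\le2\delta,\qquad g_k(k/M)\ge\delta\sqrt M/2 .\tag{24}$$
By (2) and (10),
$$\tau R_x(g_k)=\langle\epsilon,g_k\rangle_n+\langle h_k-g_k,g_k\rangle_n\le\frac\tau2\Big(R_x(g_k)+\frac{2\delta}{\theta_1t}\Big)+\delta^2 .$$
Since $\tau\ge c_0t\delta$, it follows that
$$R_x(g_k)\le C\delta/(\theta_1t).\tag{25}$$

*Step 4: comparison with the noise.*

The vectors $g_k$ are now fixed. Draw a new noise vector $\epsilon$, let $\xi_k$ be the sign of the sum of the errors at the point $k/M$, and put $g=\sum_{k\in I}\xi_kg_k$. The signs are independent and symmetric, and $\xi_k$ is independent of the errors at all other points. Thus (24) and (25) give
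$$E\langle\epsilon,g\rangle_n\ge\frac{cM\delta}{\sqrt n},\qquad E\|g\|_n^2\le4M\delta^2,\qquad R_x(g)\le\frac{CM\delta}{\theta_1t}.$$
Apply (10) at radius $t/\sqrt M$, followed by the Cauchy–Schwarz inequality and (23). We obtain
$$\frac{cM\delta}{\sqrt n}\le Ct\delta M^{-\zeta/2}\sqrt{\log M}\cdot\frac{M\delta}{\theta_1t}.$$
As $n\delta^2=m$, this says that $M^\zeta\le Cm(\log M)^{1+1/\zeta}$. Since $M\asymp m^\kappa$ and $m\to\infty$, we conclude that
$$\kappa\le1/\zeta=\frac{\alpha'}{\alpha'-1/2}.$$
Letting $\alpha'$ increase to $\alpha$ completes the proof. ∎

PROOF OF COROLLARY 3.1. If $\alpha=1$, then (8) holds strictly, and Theorem 3.2(ii) with an order slightly above $1$ gives the rates. Let $\alpha>1$. Under (8), Theorem 3.2(ii) shows that $R_\alpha$ gives the rates. Conversely, suppose that the rates hold for $\underline\rho_n$. Apply Theorem 3.3 with exponents slightly below $\alpha$ and $\gamma_l$, and pass to the limit to get (8).

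For $\gamma_l=s_l$, (8) is equivalent to $\alpha\le s_lp_l/(2-p_l)_+$ for all $l$. These bounds exceed $1$, so this is (9). If (9) is strict, apply Theorem 3.2(i) with an order above $1$ that lies strictly between its two sides. ∎

PROOF OF LEMMA 3.1. Assume that $R(g)<\infty$. Put $e=\|\hat f_\tau-f\|_n$ and $b=\|g-f\|_n$. With probability at least $1/2$ we have $W(t)\le\tau$. On this event (2) and (10) give
$$\begin{aligned}e^2-eb&\le\langle\hat f_\tau-f,\hat f_\tau-g\rangle_n\\&\le\tau R(g)-\tau R_x(\hat f_\tau)+\langle\epsilon,\hat f_\tau-g\rangle_n\\&\le2\tau R(g)+(\tau/t)(e+b).\end{aligned}$$
Hence a median of $e^2$ is at most $3b^2+3\tau^2/t^2+4\tau R(g)$. Since the fit is nonexpansive, the Gaussian Poincaré inequality gives $\operatorname{Var}e\le1/n$. The mean and a median differ by at most one standard deviation, and the result follows. ∎

PROOF OF LEMMA 3.2. We first show that $EW(t)\ge ct\sqrt{m/n}$. The use of the antipodal theorem to bound widths goes back to Tikhomirov (1960).

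Let $k=\lfloor m/2\rfloor$, and let $F\subset\mathbb R^n$ have codimension at most $k$. Choose $g_\xi\in U$ equal to $t\xi$ on $S$, with $g_{-\xi}=-g_\xi$. For $\theta\in[-1,1]^S$ put
$$G(\theta)=\sum_\xi\Big(\prod_{z\in S}\frac{1+\xi_z\theta_z}2\Big)g_\xi .$$
The map $G$ is odd and continuous. Moreover $G(\theta)\in U$, and $G(\theta)=t\theta$ on $S$.

Let $P$ range over the unit sphere of the $(k+1)$-dimensional space of polynomials of degree at most $k$. Let $\theta_z(P)$ be $BP(z)$ truncated to $[-1,1]$. Each $P$ has at most $k$ zeros. By compactness, if $B$ is large enough, every $\theta(P)$ has at least $m-k$ entries equal to $\pm1$.

By the Borsuk–Ulam theorem, some $G(\theta(P))$, restricted to the design, lies in $F$. Its squared empirical norm is at least $t^2(m-k)/(4m)\ge t^2/8$. After scaling it down if necessary, we obtain an element of $F$ that belongs to the set defining $W(t)$ and has norm at least $t/3$. As $F$ was arbitrary, (E3) gives $EW(t)\ge3c_0t\sqrt{m/n}$ for an absolute constant $c_0$.

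By (10) and Chebyshev's inequality, $W(t)\ge2c_0t\sqrt{m/n}$ with probability at least $0.9$ once $m\ge m_0$. On the other hand, $\epsilon=(y-\hat f_\tau)+(\hat f_\tau-f)$, so (2) gives
$$W(t)\le\tau+t\|\hat f_\tau-f\|_n\qquad\text{for every }\tau .$$
This proves (i).

For (ii), let $\bar y$ be obtained by averaging $y$ over tied design points. The fit is constant on ties, so by (2)
$$\tau R_x(\hat f_\tau)=\langle\bar y-\hat f_\tau,\hat f_\tau\rangle_n\le\|\bar y\|_n^2/4\qquad\text{for every }\tau .$$
Since $E\|\bar y\|_n^2=\|f\|_n^2+m'/n$, Markov's inequality and (i) give (ii). ∎
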